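# The Worst-Case Efficiency of Normal Mixture QMLE for the Volatility Parameters of Double Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how inefficient the normal mixture quasi-maximum likelihood estimator (NM-QMLE) can be for the scale-free volatility parameters of a double autoregressive model. The number $K$ of components is held fixed as the sample size grows. We consider symmetric unimodal innovation densities with unit variance, kurtosis at most a fixed $\kappa_0>3$, height at most $M$, and a unique nondegenerate Kullback–Leibler projection on the mixture family. On this class the asymptotic variance factor of the Gaussian QMLE is at most $\kappa_0-1$. We prove that the largest factor of the NM-QMLE has exact order $K^4/\log^2K+\log M$, uniformly in $K\ge2$ and $M\ge2$. For $K=2$ we find the sharp constant as $M\to\infty$. We also construct a single density, arbitrarily close to the normal and with finite Fisher information, whose variance factor is unbounded in $K$.

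*Keywords:* Asymptotic relative efficiency, Misspecification, Normal mixture, Quasi-maximum likelihood estimation

## 1 Introduction

The double autoregressive (DAR) model describes a time series whose conditional mean and variance both depend on its recent values. Ling (2004, 2007) developed the theory of its Gaussian quasi-maximum likelihood estimator (GQMLE). The GQMLE loses efficiency when the innovations are not normal, which has motivated other working densities. For GARCH models, Berkes and Horváth (2004) and Fan et al. (2014) computed the variance obtained with a prescribed working density. Whether it improves on the GQMLE depends on the innovation law.

A normal mixture appears to avoid this dependence, since it is fitted to the data and contains the normal density as a special case. Lee and Lee (2009) introduced the NM-QMLE for GARCH models, and Fiorentini and Sentana (2023) showed that such estimators remain consistent under misspecification. Amengual et al. (2023) related their variance to the semiparametric efficiency bound, on the ground that mixtures approximate many distributions well; see Ma et al. (2024) and Nguyen (2026) for approximation results. Chen et al. (2025) established asymptotic normality of the NM-QMLE in DAR models. In their simulations it beats the GQMLE, and they suggest fixing a small number of components, such as $K=2$.

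These findings raise two questions. Can the observed advantage be improved to a theorem? If not, does a large $K$ restore it? We know of no published worst-case bound for the fitted mixture.

This paper answers both questions in the negative for the volatility parameters and measures the possible loss. We work with symmetric unimodal innovations of bounded kurtosis and height at most $M$, whose best $K$-component approximation is unique and nondegenerate. First, the worst variance factor has exact order $K^4/\log^2K+\log M$. Second, for $K=2$ and kurtosis bound $\kappa_0$, it is asymptotic to $b(b-1)\log M$, where $b=5\kappa_0/9$. Third, one fixed density can come arbitrarily close to the rate $K^4/\log^2K$ along a subsequence of $K$.

The two terms have different sources. A mixture can fit a smooth density using only narrow components, and its score then magnifies rare outliers. Alternatively, a single narrow component can absorb a sharp peak whose own kurtosis is of order $\log M$, although the peak contributes almost nothing to the fourth moment. Our upper bound shows that nothing worse can happen in this class. It uses the heat-flow count of sign changes due to Kalai et al. (2010).

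## 2 Methodology

### 2.1 Model Setup

Consider the DAR($p$) model
$$
y_t=\sum_{j=1}^p\phi_jy_{t-j}+\eta_t\sqrt{h_t},\qquad h_t=\omega+\sum_{j=1}^p\alpha_jy_{t-j}^2,
$$
where $\omega,\alpha_j>0$. The innovations are i.i.d. copies of a variable $\eta$ with density $g$, mean zero and variance one. The parameter of interest is
$$
\gamma=(\log(\alpha_1/\omega),\dots,\log(\alpha_p/\omega))^T,
$$
which determines the conditional variance up to a constant factor.

### 2.2 The NM-QMLE and Its Variance Factor

Let $f(x;\mu,\sigma)$ be the normal density, and put
$$
g_\vartheta(x)=\sum_{k=1}^Kp_kf(x;\mu_k,\sigma_k),\qquad \mathcal L(\vartheta)=E\log g_\vartheta(\eta).
$$
The NM-QMLE of $\theta=(\phi,\omega,\alpha,\vartheta)$ maximizes $\sum_{t=1}^nW_t(\theta)$, where
$$
W_t(\theta)=\log\Big\{h_t^{-1/2}g_\vartheta\Big(\frac{y_t-\sum_j\phi_jy_{t-j}}{\sqrt{h_t}}\Big)\Big\}
$$
and $g_\vartheta$ is restricted to have mean zero and variance one. The case $K=1$ is the GQMLE.

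**Definition 1.** A density $g$ with finite fourth moment is *$K$-regular* if $\mathcal L$ has a maximizer over all $K$-component mixtures that is unique up to labels, has positive weights, and has a negative definite Hessian. The maximizing mixture $g^*$ is the *projection* of $g$.

The projection has the same mean and variance as $g$, by (A.1) below. It is symmetric when $g$ is, by uniqueness. Define
$$
\psi=-(\log g^*)',\qquad S(x)=x\psi(x)-1,\qquad J=ES(\eta)^2,\qquad H=E\{\eta S'(\eta)\},
$$
and call
$$
v_K(g)=4J/H^2
$$
the *variance factor*. Regularity and $v_K$ are unchanged by rescaling $g$. For standardized innovations, $v_1(g)=E\eta^4-1$.

## 3 Worst-Case Asymptotic Variance of the NM-QMLE

The following assumptions connect $v_K$ with the estimator.

**Assumption A1.** The parameter space is compact, and on it $\omega$, the $\alpha_j$, the $p_k$ and the $\sigma_k$ are bounded away from zero. The point $\theta_0$ formed by the true DAR parameters and the projection is interior.

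**Assumption A2.** The process is strictly stationary and ergodic, and $\eta_t$ is independent of the past.

**Assumption A3.** The density $g$ is symmetric and $K$-regular.

**Proposition 1.** *Under A1–A3,*
$$
\sqrt n(\hat\gamma-\gamma)\xrightarrow{d}N\big(0,\;v_K(g)\,\Gamma^{-1}\big),
$$
*where $\Gamma=\operatorname{Var}(d_t)$ and $d_t=(\alpha_jy_{t-j}^2/h_t)_{j\le p}$.*

This is a routine combination of the consistency argument of Fiorentini and Sentana (2023) with a variance calculation like that of Fan et al. (2014). Since $\Gamma$ does not depend on $K$, the ratio $v_K/v_1$ is the loss relative to the GQMLE for every linear combination of $\gamma$.

Fix $\kappa_0>3$. Let $\mathcal G(M)$ be the class of symmetric unimodal densities with unit variance, $E\eta^4\le\kappa_0$ and $g\le M$. Put
$$
V_K(M)=\sup\{v_K(g):\ g\in\mathcal G(M)\text{ is }K\text{-regular}\}.
$$
For the GQMLE, $V_1(M)\le\kappa_0-1$ for every $M$.

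**Theorem 1.** *There are constants $c,C>0$, depending only on $\kappa_0$, such that for all $K\ge2$ and $M\ge2$,*
$$
c\Big(\frac{K^4}{\log^2K}+\log M\Big)\le V_K(M)\le C\Big(\frac{K^4}{\log^2K}+\log M\Big).
$$

**Theorem 2.** *With $b=5\kappa_0/9$,*
$$
\lim_{M\to\infty}\frac{V_2(M)}{\log M}=b(b-1).
$$

**Theorem 3.** *Let $\varepsilon>0$ and let $0<\beta_K\to0$. There is a density $g\in\mathcal G(2)$, within $\varepsilon$ of the standard normal density in supremum norm and with finite Fisher information for location and scale, such that for infinitely many $K$ it is $K$-regular and*
$$
v_K(g)\ge\beta_KK^4/\log^2K.
$$

**Remark 1.** In all our examples both $g$ and $g^*$ are symmetric and unimodal. They therefore satisfy the identification condition A4 of Chen et al. (2025). Its part (a) follows from uniqueness of the projection. Its part (b) holds because a symmetric unimodal law gives more mass to a centered interval than to any translate. A process satisfying A2 exists for every standardized $g$ when $(\sum|\phi_j|)^2+\sum\alpha_j<1$, since the recursion then contracts in mean square.

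**Remark 2.** For $\kappa_0=9$, the kurtosis of the $t_5$ law, Theorem 2 gives $V_2(M)\sim20\log M$, against at most $8$ for the GQMLE.

**Remark 3.** The sample size tends to infinity first. The theorems make no claim about small samples or about rules that let $K$ grow with $n$. As A1 requires, the parameter space must contain the projection, so it may depend on the example.

## 4 Conclusion

No fixed $K\ge2$ makes the NM-QMLE uniformly as efficient as the GQMLE for the volatility parameters, even among regular symmetric unimodal innovations of bounded kurtosis. Increasing $K$ need not bring its asymptotic variance to the semiparametric bound, or even keep it bounded. Within this class the results give a worst-case reason for preferring a small $K$: the loss grows only logarithmically in the height of the density, but almost as the fourth power of $K$.

## Appendix A. Lemmas

Positive constants $c,C$ may change from line to line. We use the inequality $\log_+^2x\le x$.

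For a mixture write
$$
f_k=f(\cdot\,;\mu_k,\sigma_k),\quad \tau_k=p_kf_k/g_\vartheta,\quad z_k=(x-\mu_k)/\sigma_k,\quad r_k=\mu_k/\sigma_k.
$$
Inside expectations these functions are evaluated at $\eta$. At the projection, the first-order conditions are
$$
E\tau_k=p_k,\qquad E\tau_kz_k=0,\qquad E\tau_kz_k^2=p_k. \tag{A.1}
$$
Thus $\tau_kg/p_k$ is a density with mean $\mu_k$ and variance $\sigma_k^2$. Also
$$
x\psi(x)=D+q,\qquad D=\sum_k\tau_kr_kz_k,\qquad q=\sum_k\tau_kz_k^2,\qquad Eq=1.
$$

Let $\mathcal H$ be minus the Hessian of $\mathcal L$ at the projection, viewed as an inner product on parameter directions. Let $\mathbf d$ be the direction of the dilation $e^{-t}g^*(e^{-t}x)$, whose score is $S$. If a direction $\mathbf v$ has score $S_{\mathbf v}$, differentiating $ES_{\mathbf v}(e^{-t}\eta)$ gives
$$
\mathcal H(\mathbf d,\mathbf v)=E\{\eta S_{\mathbf v}'(\eta)\},\qquad\text{so that}\qquad \mathcal H(\mathbf d,\mathbf d)=H. \tag{A.2}
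$$
Along the path $\sigma_k\mapsto e^{c_kt}\sigma_k$, the Jensen bound behind the EM algorithm and (A.1) show that $\mathcal L$ falls by at most $\sum_kp_k\{c_kt+(e^{-2c_kt}-1)/2\}$. Hence the direction $\mathbf w$ of this path satisfies
$$
\mathcal H(\mathbf w,\mathbf w)\le2\sum_kp_kc_k^2. \tag{A.3}
$$
Finally, with $l_k=\log(p_kf_k)$, the parameter Hessian of any mixture is
$$
\nabla^2\log g_\vartheta=\sum_k\tau_k\nabla^2l_k+\sum_{j<k}\tau_j\tau_k(\nabla l_j-\nabla l_k)^{\otimes2}. \tag{A.4}
$$

**Lemma 1.** *Let $g\in\mathcal G(M)$ be $K$-regular, with $K,M\ge2$. Put $B_j=\log(1/p_j)+r_j^2$. Then:*

*(a) $p_k\le4M\sigma_k$ and $p_k|\mu_k|\le6\sigma_k$ for all $k$, and $\sum_kp_k(\mu_k^2+\sigma_k^2)^2\le\kappa_0$.*

*(b) $H\ge4/(3\kappa_0)$ and $(ED^2)^{1/2}\le\sqrt H+\sqrt2$.*

*(c) For every $j$, with $C$ depending only on $\kappa_0$,*
$$
v_K(g)\le C\Big\{1+\frac{\log(MK)+B_j+\sigma_j^{-4}}{H^2}\Big\}.
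$$

**Proof.** (a) A density bounded by $M/p_k$ has variance at least $p_k^2/(12M^2)$. This gives the first bound. The second is trivial if $|\mu_k|\le4\sigma_k$. Otherwise, Chebyshev's inequality and the bound $g(x)\le1/(2|x|)$ give
$$
\tfrac34p_k\le\int_{|x-\mu_k|\le2\sigma_k}g\le4\sigma_k/|\mu_k|.
$$
The third follows from $p_k(\mu_k^2+\sigma_k^2)=E\tau_k\eta^2$ and the Cauchy–Schwarz inequality.

(b) For small $t$, the normalized function $e^{tx^2}g^*(x)$ is a $K$-component mixture. Its direction $\mathbf e$ has score $x^2-1$, so $\mathcal H(\mathbf d,\mathbf e)=2$. Moreover $\mathcal H(\mathbf e,\mathbf e)$ is the variance of $x^2$ under $g^*$, which is at most $3\kappa_0$ by (a). The Cauchy–Schwarz inequality gives $4\le3\kappa_0H$.

Next write $\mathbf d=\mathbf u+\mathbf w$, where $\mathbf u$ is the direction of $\mu_k\mapsto(1+t)\mu_k$ and $\mathbf w$ is that of $\sigma_k\mapsto e^t\sigma_k$. By (A.1),
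$$
\mathcal H(\mathbf u,\mathbf u)=ED^2-\sum_kr_k^2E\tau_k(z_k^2-1)=ED^2.
$$
Now use (A.3) and the triangle inequality.

(c) We have $z_k^2/2=\log(p_k/\sigma_k)-\log\tau_k-\log(\sqrt{2\pi}\,g^*)$. Average this with weights $\tau_k$. Using (a), $-\sum\tau_k\log\tau_k\le\log K$ and $g^*\ge p_jf_j$, we obtain
$$
q\le2\log(4MK)+2\log(\sigma_j/p_j)+z_j^2.
$$
Since $\sigma_j\le p_j^{-1/2}$, it follows that $q\le A+2x^2/\sigma_j^2$ with $A=2\log(4MK)+3B_j$. Multiplying by $q$ and using $Eq=1$ gives
$$
Eq^2\le A+2\sigma_j^{-2}(\kappa_0Eq^2)^{1/2}.
$$
Hence $Eq^2\le2A+4\kappa_0\sigma_j^{-4}$. The claim follows from $J\le2ED^2+2Eq^2$ and (b). ∎

The next lemma says that a few narrow components cannot form a very flat function. Its proof adapts the argument of Kalai et al. (2010). It uses the classical fact that convolution with a normal density does not increase the number of sign changes of a signed measure (Karlin, 1968).

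**Lemma 2.** *Let $h$ be a positive combination of $k$ normal densities with standard deviations at most $\rho$. On any closed interval of length $\ell$,*
$$
\max\log h-\min\log h\ge\exp\{-2\pi^2(k+1)^2\rho^2/\ell^2\}.
$$

**Proof.** Let $\xi=2\pi(k+1)/\ell$ and $\varepsilon=e^{-\xi^2\rho^2/2}$, and let $a$ be the maximum of $h$ on the interval. Start from the measure $-a(1+\cos\xi x)\,dx$, which has no sign change, and run the heat flow for total variance $\rho^2$. When the remaining variance equals that of a component of $h$, add an atom with that component's weight at its mean.

Each atom adds at most two sign changes. So the final function, $h(x)-a(1+\varepsilon\cos\xi x)$, has at most $2k$. If the claim failed, then $a(1-\varepsilon)<h\le a$ on the interval. The final function would then alternate in sign at $2k+2$ successive extrema of the cosine, a contradiction. ∎

Let $\mathcal M$ be the set of symmetric finite normal mixtures $h$ with $h''(0)<0$ and $h'<0$ on $(0,\infty)$. Call a symmetric density *$K$-stable* if it is $K$-regular and its projection lies in $\mathcal M$ and has a unique widest component.

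**Lemma 3.** *Let $g_0$ be $K$-stable. Let $g_i$ be uniformly bounded symmetric densities with finite fourth moments and $\int(1+x^2)|g_i-g_0|\to0$. Then $g_i$ is $K$-stable for large $i$, the projection parameters converge, $H_i\to H_0$, and $\liminf v_K(g_i)\ge v_K(g_0)$.*

**Proof.** Let $\vartheta_0$ be the projection parameter of $g_0$, and take any $\vartheta_i$ with $\mathcal L_i(\vartheta_i)\ge\mathcal L_i(\vartheta_0)$. Along a subsequence, $g_i\to g_0$ almost everywhere, the weights converge, and each pair $(\mu_k,\log\sigma_k)$ converges in the extended plane. Then $g_{\vartheta_i}$ tends almost everywhere to a combination $\tilde g$ of at most $K$ normal densities, with mass at most one.

The functions $\log_+g_{\vartheta_i}$ are bounded in $L^2(dx)$, so they converge weakly, while $g_i\to g_0$ in $L^2(dx)$. Fatou's lemma for the negative parts now gives $\int g_0\log\tilde g\ge\mathcal L_0(\vartheta_0)$. By uniqueness, no component is lost and $\vartheta_i\to\vartheta_0$ up to labels.

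On a small ball about $\vartheta_0$, every component except the widest has $\tau_k\le Ce^{-cx^2}$. By (A.4), $\|\nabla^2\log g_\vartheta\|\le C(1+x^2)$ there, so the Hessians of $\mathcal L_i$ converge uniformly. This gives regularity and $H_i\to H_0$.

The projections are symmetric, converge in $C^2$ on compact sets, and decrease beyond their largest mean. Hence they lie in $\mathcal M$ for large $i$. Finally, Fatou's lemma gives $\liminf J_i\ge J_0$. ∎

A mixture of exactly $K$ distinct normal components is $K$-regular and is its own projection. This follows from the linear independence of polynomial multiples of distinct normal densities. For such a mixture $h$,
$$
H=J=\int x^2h'^2/h-1.
$$
We write $\|h\|=\sup|h|+\int(1+x^4)|h|$ and $\mathcal I(h)=\int(1+x^2)h'^2/h$. The functional $\mathcal I$ is convex.

**Lemma 4.** *Let $g_0\in\mathcal M$ and $\varepsilon>0$. There is $c=c(g_0,\varepsilon)>0$ such that, for every large $K$, some $K$-stable $g\in\mathcal M$ satisfies*
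$$
\|g-g_0\|\le\varepsilon,\qquad\mathcal I(g)\le\mathcal I(g_0)+\varepsilon,\qquad v_K(g)\ge cK^4/\log^2K.
$$

**Proof.** *Step 1: a lattice of narrow components.* Let $h$ be the density proportional to $(\sqrt{g_0}-\sqrt{g_0(A)})_+^2$. Fix $A$ so large that $\|h-g_0\|<\varepsilon/4$ and $\mathcal I(h)<\mathcal I(g_0)+\varepsilon/4$. On $[0,A]$ we have
$$
h(x)\asymp(A-x)^2,\qquad -h'(x)\asymp x(A-x).
$$
Also $h$ is $C^1$ and $h''$ has bounded variation, so $|\hat h(\xi)|\le C(1+|\xi|)^{-3}$.

Divide $[-A,A]$ into $K-1$ cells of length $\Delta$, with midpoints $\mu_k$. Put
$$
\sigma=2\Delta\sqrt{\log K},\qquad h_K=\Delta\sum_kh(\mu_k)f(\cdot\,;\mu_k,\sigma),\qquad h_\sigma=h*f(\cdot\,;0,\sigma).
$$
By Poisson summation,
$$
|\hat h_K(\xi)-\hat h_\sigma(\xi)|\le e^{-\sigma^2\xi^2/2}\sum_{j\ne0}|\hat h(\xi+2\pi j/\Delta)|.
$$
For $|\xi|\le\pi/\Delta$ the sum is $O(\Delta^3)$. Elsewhere it is $O(1)$, and $e^{-\sigma^2\xi^2/4}\le K^{-9}$. Fourier inversion yields
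$$
\sup|h_K^{(i)}-h_\sigma^{(i)}|=O(\Delta^3\sigma^{-i-1})=o(\sigma^{2-i}),\qquad i=0,1,2. \tag{A.5}
$$
For a small fixed $x_0$, we have $h_\sigma''\le-c$ on $[0,x_0]$ and $h_\sigma'\le-c\sigma$ on $[x_0,A]$. Beyond $A$, every component of $h_K$ decreases. Hence $h_K''(0)<0$ and $h_K'<0$ on $(0,\infty)$. By (A.5) and the normal tails, $\|h_K-h\|\to0$.

On $[-A,A]$ we have $h_\sigma\ge c\sigma^2$, and the Cauchy–Schwarz inequality gives $h_\sigma'^2/h_\sigma\le(h'^2/h)*f(\cdot\,;0,\sigma)$. By (A.5), this interval contributes at most $\mathcal I(h)+o(1)$ to $\mathcal I(h_K)$. The same inequality, applied to the sum defining $h_K$, bounds the contribution of $x>A$ by
$$
C\sigma^{-2}\Delta\sum_k(A-\mu_k)^2e^{-(A-\mu_k)^2/(4\sigma^2)}=O(\sigma).
$$

Normalize $h_K$ and mix in $f(\cdot\,;0,2\sigma)$ with a sufficiently small weight. We obtain a $K$-stable mixture $\tilde g\in\mathcal M$ with exactly $K$ components, such that $\|\tilde g-g_0\|<\varepsilon/2$ and $\mathcal I(\tilde g)<\mathcal I(g_0)+\varepsilon/2$.

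*Step 2: a remote outlier component.* Keep $K$ fixed, let $a=\varepsilon/10$, and put
$$
g_T=(1-aT^{-4})\tilde g+aT^{-4}f(\cdot\,;0,T)\in\mathcal M.
$$
As $T\to\infty$, we have $\|g_T-\tilde g\|\to3a$ and $\mathcal I(g_T)\le\mathcal I(\tilde g)+o(1)$. Also $\int(1+x^2)|g_T-\tilde g|\to0$. By Lemma 3, $g_T$ is eventually $K$-stable, with $H_T\le\mathcal I(\tilde g)$.

The widest fitted standard deviation tends to $2\sigma$. So $S_T(Tx)/T^2\to x^2/(4\sigma^2)$ for $x\ne0$, and Fatou's lemma gives $\liminf J_T\ge3a/(16\sigma^4)$. Since $\sigma\asymp\sqrt{\log K}/K$, any sufficiently large $T$ proves the lemma. ∎

**Lemma 5.** *Along any sequence with $K\ge2$ and $K^{-3}\log M\to\infty$,*
$$
\liminf\frac{V_K(M)}{\log M}\ge b(b-1).
$$

**Proof.** Fix $\delta\in(0,1/5)$; constants in this proof may depend on it. Put
$$
\Lambda=\frac{\log M}{1+2\delta},\qquad G=\frac{\delta\Lambda}{K},\qquad \varepsilon_1=1,\qquad\varepsilon_k=e^{-\Lambda-(k-2)G}\quad(2\le k\le K).
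$$
Then $G/K^2\to\infty$, and eventually $G\ge\delta\Lambda^{2/3}$. Call a quantity *negligible* if it is $O(e^{-cG})$, uniformly in the indices. This property survives multiplication by powers of $K$ and $\Lambda$.

Let $\eta=\varepsilon_kY_k$ with probability $\pi_k$, where $\pi_1=1/b+\delta$, $\pi_k=\delta/K$ for $k\ge3$, and $\pi_2$ is the remaining mass. For $k\ne2$, let $Y_k$ be uniform on $[-\sqrt3,\sqrt3]$. The density of $Y_2$ is the sum of a *shoulder*
$$
\frac{1-\delta}{2\Lambda\max(|y|,1)}\,1\{|y|\le2\sqrt\Lambda\},
$$
whose mass tends to zero, and a *core*, which spreads the remaining mass uniformly on $[-\sqrt{3\delta},\sqrt{3\delta}]$.

The law of $\eta$ is symmetric and unimodal. Its kurtosis tends to $9/(5\pi_1)<\kappa_0$, and its height is at most $Ce^{(1+\delta)\Lambda}$. After standardization it eventually belongs to $\mathcal G(M)$. We now locate its projection.

*Step 1: one component for each scale.* Put
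$$
a_k(\vartheta)=E\log\{\varepsilon_kg_\vartheta(\varepsilon_kY_k)\},
$$
so that $\mathcal L=\sum_k\pi_ka_k$ up to a constant. The $Y_k$ have uniformly bounded densities, and therefore
$$
E\log_+^2\{\varepsilon_kg_\vartheta(\varepsilon_kY_k)\}\le C. \tag{A.6}
$$
Call $\vartheta$ *near-optimal* if $\mathcal L(\vartheta)\ge\sup\mathcal L-e^{-G}$. Comparison with $\vartheta^0=(\pi_k,0,\varepsilon_k)_k$ gives $\sum\pi_ka_k\ge-C-\log K$ at such a point. By (A.6), every $a_k\ge-B$, where $B=C_1K^2=o(G)$ and $C_1$ is a large constant.

Suppose that, for some $k$, no ratio $\sigma_j/\varepsilon_k$ lies in $[e^{-3B},e^{3B}]$. Then $\varepsilon_kg_\vartheta(\varepsilon_ky)\le e^{-3B}$ outside a set of length $Ke^{-2B}$. This gives $a_k\le C-3B/2<-B$, which is impossible. The $K$ windows for the standard deviations are disjoint. So after relabelling,
$$
|\log s_k|\le3B,\qquad\text{where }s_k=\sigma_k/\varepsilon_k.
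$$
Put also $m_k=\mu_k/\varepsilon_k$.

*Step 2: localization.* Consider the terms of $\varepsilon_kg_\vartheta(\varepsilon_kY_k)$. The components $j>k$ contribute more than $e^{-2\Lambda}$ only with negligible probability. The components $j<k$ contribute at most $e^{-G/2}$, and at most $e^{-\Lambda+3B}$ if $k=2$. The exceptional event is controlled by (A.6). Jensen's inequality and $a_k\ge-B$ then give $p_k\ge ce^{-B}$. Consequently
$$
a_k\le\log p_k+F_k(m_k,s_k)+\text{negligible}, \tag{A.7}
$$
where
$$
F_k(m,s)=E\log\{f(Y_k;m,s)+e^{-\Lambda_k}\},
$$
with $\Lambda_2=\Lambda-5B$ and $\Lambda_k=G/3$ for $k\ne2$.

If $(m,\log s)$ leaves every compact set along the sequence, then $F_k\to-\infty$, by Fatou's lemma on the uniform part of $Y_k$. On compact sets and for $k\ne2$, $F_k$ differs negligibly from
$$
F(m,s)=-\log(\sqrt{2\pi}\,s)-\frac{1+m^2}{2s^2}.
$$
On the shoulder, the integrand of $F_2$ is $-\min\{y^2/(2s^2),\Lambda_2\}+O(1+|y|)$. The substitution $w=y^2/(2\Lambda)$ shows that $F_2$ converges locally uniformly to
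$$
\tilde F(m,s)=-\log(\sqrt{2\pi}\,s)-\frac{\delta+m^2}{2s^2}-\frac{1-\delta}2\int_0^2\min(s^{-2},w^{-1})\,dw.
$$
With $t=s^2$, the $t$-derivative of $-2\tilde F(0,s)$ equals $\delta(t-1)/t^2$ for $t\le2$, and it is positive for $t>2$. Thus $F$ and $\tilde F$ both have their unique maximum at $(0,1)$.

At $\vartheta^0$ we have $a_k\ge\log\pi_k+F(0,1)$ for $k\ne2$. Also $a_2\ge\log\pi_2+\tilde F(0,1)-o(1)$, because component 1 contributes at least $ce^{-\Lambda}$ on scale 2. Comparison with (A.7) shows that, uniformly over near-optimal points,
$$
\sum_k\pi_k\log(\pi_k/p_k)\to0,\qquad (m_k,s_k)\to(0,1)\quad(k=1,2).
$$
By Pinsker's inequality, $p_k/\pi_k\to1$ for $k=1,2$. If $K\ge3$, the average $\bar p$ of $p_3,\dots,p_K$ likewise satisfies $\bar p/\pi_3\to1$.

Now replace every component $k\ge3$ by $(\bar p,0,\varepsilon_k)$. This changes $a_1$ and $a_2$ negligibly, since component 1 contributes at least $ce^{-\Lambda}$ on both scales. Near-optimality and (A.7) imply that
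$$
\sum_{k\ge3}\Big[\Big\{\frac{p_k}{\bar p}-1-\log\frac{p_k}{\bar p}\Big\}+\{F(0,1)-F_k(m_k,s_k)\}\Big]
$$
is at most negligible. Each expression in braces is nonnegative up to a negligible error. Hence
$$
(p_k/\pi_k,m_k,s_k)\to(1,0,1)
$$
uniformly in $k$ and over near-optimal points.

*Step 3: the Hessian.* In these coordinates, take a closed box about $(1,0,1)_k$, of radius tending to zero, whose interior contains all near-optimal points. The following estimates are uniform on the box. Let $E_k$ denote expectation with $\eta=\varepsilon_kY_k$.

For $j\ne k$ and $(j,k)\ne(1,2)$, the quantity $E_k\tau_j(1+z_j^4+z_k^4)$ is negligible. Indeed, if $j<k$, then $z_j$ and $z_k$ are bounded and $\tau_j\le CKe^{-G}$. If $j>k$, then $z_k^2\le C\Lambda$ and $\tau_j\le\min(1,e^{4\Lambda-z_j^2/2})$, while $|z_j|\le4\sqrt\Lambda$ has probability $O(\sqrt\Lambda e^{-G})$.

On scale 2 put $u=z_2^2/2$. There $z_1=o(1)$ and
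$$
\tau_2/\tau_1=\exp\{\Lambda+\log(\pi_2/\pi_1)-u+o(1)\}.
$$
The shoulder gives $u$ the density $(1+o(1))(1-\delta)/(2\Lambda u)$ on $[1,3\Lambda/2]$. Integrating against the logistic function and adding the core gives
$$
E_2\tau_1\to0,\qquad E_2\tau_2z_2\to0,\qquad E_2\tau_2z_2^2\to1,\qquad E_2\tau_1\tau_2|z_2|^3\to0,
$$
$$
E_2\tau_1\tau_2z_2^4\to2(1-\delta),\qquad E_2\tau_2^2z_2^4\sim(1-\delta)\Lambda. \tag{A.8}
$$

In the coordinates of component $k$, we have $\nabla l_k=(\pi_k/p_k,\ z_k/s_k,\ (z_k^2-1)/s_k)$ and $\partial_{s_k}^2l_k=(1-3z_k^2)/s_k^2$. Apply (A.4) before imposing $\sum p_k=1$. Up to negligible entries, $-\nabla^2\mathcal L$ is block diagonal. The block of components 1 and 2 is
$$
\operatorname{diag}(\pi_1,\pi_1,2\pi_1,\pi_2,\pi_2,2\delta\pi_2)+o(1),
$$
and each other block is $\pi_k\{\operatorname{diag}(1,1,2)+o(1)\}$. Hence $\mathcal L$ has a negative definite Hessian throughout the box, and the law of $\eta$ is $K$-regular. Reflection preserves the box, so every fitted mean is zero.

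The dilation is therefore $s_k\mapsto e^ts_k$, which gives $H\le2(\pi_1+2\delta)+o(1)$. By (A.8),
$$
J=Eq^2-1\ge(1-o(1))\pi_2(1-\delta)\Lambda.
$$
Consequently
$$
\liminf\frac{V_K(M)}{\log M}\ge\frac{(1-1/b-2\delta)(1-\delta)}{(1/b+3\delta)^2(1+2\delta)}.
$$
Let $\delta\to0$. ∎

## Appendix B. Proof of Proposition 1

Given the past, $W_t(\theta)+\frac12\log h_t(\theta_0)=\log g_{\vartheta_t(\theta)}(\eta_t)$, where $g_{\vartheta_t(\theta)}$ is an affine image of $g_\vartheta$. Thus $E\{W_t(\theta)-W_t(\theta_0)\}\le0$, with equality only if this image is almost surely $g^*$. Both $g_\vartheta$ and $g^*$ are standardized, so equality forces the conditional mean and variance to be correct. Since $(y_{t-1},\dots,y_{t-p})$ has a density, $\theta=\theta_0$ up to labels.

The same reasoning shows that no nonzero direction is almost surely annihilated by $\dot\vartheta_t=\partial\vartheta_t/\partial\theta$. So the expected negative Hessian $E(\dot\vartheta_t^T\mathcal H\dot\vartheta_t)$ is nonsingular.

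By A1, the affine coefficients and their derivatives are bounded. Hence $W_t(\theta)-W_t(\theta_0)$ and its gradient are bounded by $C(1+\eta_t^2)$, and its Hessian by $C(1+\eta_t^4)$. The score at $\theta_0$ is a martingale difference by (A.1). The ergodic theorem and the martingale central limit theorem give consistency and the usual sandwich limit.

Reparametrize
$$
h_t=\omega'e^{-\bar d^T\gamma}\Big(1+\sum_je^{\gamma_j}y_{t-j}^2\Big),
$$
where $\bar d=Ed_t$ is held fixed. The score for $\gamma$ is then $\frac12(d_t-\bar d)S(\eta_t)$. Its expected derivatives in $\omega'$ and $\vartheta$ vanish because $d_t-\bar d$ is centered. Its expected derivative in $\phi$ vanishes because $S'$ is odd. Its expected derivative in $\gamma$ is $-H\Gamma/4$, and its variance is $J\Gamma/4$. The limiting covariance is therefore $4JH^{-2}\Gamma^{-1}$. ∎

## Appendix C. Proof of Theorem 1

*Lower bound.* Apply Lemma 4 with $g_0$ standard normal and $\varepsilon$ small, and standardize the result. This gives $V_K(2)\ge cK^4/\log^2K$ for all large $K$. For the remaining $K$, take a centered mixture with $K$ distinct scales close to one. It has $J=H\le2$ by (A.3), so $v_K\ge2$.

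By Lemma 5 there is $C_2$ such that $V_K(M)\ge c\log M$ whenever $\log M\ge C_2K^3$. Otherwise $\log M\le CK^4/\log^2K$. Since $V_K(M)\ge V_K(2)$, the lower bound follows.

*Upper bound.* Let $g\in\mathcal G(M)$ be $K$-regular. By (A.1) and Hölder's inequality,
$$
\sum_kp_k(|\mu_k|+\sigma_k)\ge E|\eta|\ge\kappa_0^{-1/2}.
$$
So some $j$ has $p_j(|\mu_j|+\sigma_j)\ge c/K$. Lemma 1(a) and $p_j(\mu_j^2+\sigma_j^2)\le1$ give $\sigma_j\ge c/K$, $p_j\ge c/K^2$ and $|r_j|\le CK^2$. By Lemma 1(c),
$$
v_K(g)\le C\{1+(K^4+\log M)/H^2\}.
$$
Since $H\ge c$, this suffices if $K$ is bounded or if $H\ge K^{1/4}$.

Put $\rho=\sqrt{\log K}/(68\pi K)$. Call a component *wide* if $\sigma_j>\rho$, and *narrow* otherwise. Lemma 1(c) also suffices if some wide component has $B_j\le K^3$. It remains to exclude, for large $K$, the case
$$
H<K^{1/4}\quad\text{and}\quad B_j>K^3\text{ for every wide }j. \tag{C.1}
$$

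Assume (C.1), and let $I=[1/4,3/4]$. The Paley–Zygmund and Chebyshev inequalities give $P(3/4\le|\eta|\le C)\ge c$. By unimodality, $g\ge c$ on $I$. Therefore Lemma 1(b) gives
$$
\int_I|(\log g^*)'|\le CE|\eta\psi(\eta)|\le C(E|D|+1)\le CK^{1/8}. \tag{C.2}
$$

A wide component has $z_j^2\ge r_j^2/2-\rho^{-2}$ on $I$, so $p_jf_j\le e^{-K^3/5}$ there. Moreover, either $p_j\le e^{-K^3/2}$ or $p_j\le6/|r_j|\le9K^{-3/2}$. Thus the wide components have total weight $o(1)$.

For the narrow components, (A.1) gives
$$
\sum_{k\text{ narrow}}E\tau_k1\{|\eta-\mu_k|>0.1\}\le100\rho^2.
$$
Since $P(0.4\le\eta\le0.6)\ge c$, some narrow component has $\mu_k\in I$ and $p_k\ge c/K$. Then $g^*(\mu_k)\ge c/K$, and (C.2) yields $g^*\ge\exp(-CK^{1/8})$ on $I$.

Divide $I$ into $m=\lceil\sqrt K\rceil$ intervals of length $\ell=1/(2m)$. Each mean lies within distance $\ell$ of at most four of them. So at least half of the intervals have at most $8K/m$ narrow means within distance $\ell$.

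On such an interval, let $h$ be the sum of these nearby terms of $g^*$. All other terms contribute at most $\exp(-cK/\log K)$, so $\log g^*=\log h+O(e^{-\sqrt K})$. Since $(8K/m+1)/\ell\le17K$, Lemma 2 shows that the oscillation of $\log h$ is at least
$$
\exp\{-2\pi^2(17K\rho)^2\}=K^{-1/8}.
$$
Summing over these intervals gives $\int_I|(\log g^*)'|\ge K^{3/8}/4$. For large $K$ this contradicts (C.2). ∎

## Appendix D. Proof of Theorem 2

Lemma 5 gives the lower bound. For the upper bound, it suffices to consider a sequence of $2$-regular $g\in\mathcal G(M)$ with $M\to\infty$ and $v_2(g)\ge c\log M$. By Lemma 1(b), $J\ge c\log M$.

*Step 1: the form of the projection.* Being symmetric, the projection either has components $(1/2,\pm\mu,\sigma)$ or has both means zero. In the first case, $|\mu|\le12\sigma$ and $\mu^2+\sigma^2=1$, so $J$ is bounded. We may therefore assume zero means and $\sigma_1>\sigma_2$. Then $\sigma_1\ge1$ and
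$$
\sqrt J\le\sqrt{\kappa_0}+(E\tau_2z_2^4)^{1/2}. \tag{D.1}
$$
Since $J\to\infty$, we have $\sigma_2\to0$ and $p_1\sigma_1^2\to1$. Together with $p_1\sigma_1^4\le\kappa_0$, this gives $\sigma_1\le C$ and $p_1\ge c$. Write $\tau_2/\tau_1=e^{\lambda-u}$, where
$$
u=\frac{z_2^2-z_1^2}2=(1-o(1))\frac{z_2^2}2,\qquad \lambda=\log\frac{p_2\sigma_1}{p_1\sigma_2}\le\log M+C.
$$
The last inequality uses Lemma 1(a). Splitting at $u=2\log M$ gives $E\tau_2z_2^4\le5p_2\log M+o(1)$. Hence $p_2\ge c$, and so $\lambda\to\infty$.

*Step 2: the bound on $J$.* Put $w=u/\lambda$. Let $Q$ be the probability law with density $\tau_2z_2^2g/p_2$. Since $\tau_2\le e^{\lambda-u}$, we have $E_Q(w-1)_+\to0$.

Fix $t\in(0,1)$. Replacing $\sigma_2^2$ by $t\sigma_2^2$ changes $\log g^*$ by
$$
R=\log\{\tau_1+\tau_2t^{-1/2}e^{-(1/t-1)z_2^2/2}\},
$$
and $ER\le0$ by global optimality. On $\{w\le t\}$, Jensen's inequality gives
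$$
R\ge\tfrac12\tau_2\{\log(1/t)-(1/t-1)z_2^2\}.
$$
On $\{w>t\}$, the inequality $(1+e^{-x})\log(1+e^x)\le x_++2$ gives
$$
R\ge\log\tau_1\ge-\tfrac12\tau_2z_2^2(1/w-1)_+-2\tau_2.
$$
Also $E\tau_21\{w>t\}\le p_2/(2t\lambda)\to0$. Therefore
$$
E_Q\Big(\frac1{\max(t,w)}-1\Big)_+\ge\log(1/t)-o(1).
$$
Multiply by $2t$ and integrate over $(0,1)$. The left side becomes $E_Q(1-w)_+$, and Fatou's lemma shows that its lower limit is at least $1/2$. Thus $E_Qw\le1/2+o(1)$. Since $E\tau_2z_2^4=(2+o(1))p_2\lambda E_Qw$, (D.1) gives
$$
J\le(1+o(1))p_2\log M. \tag{D.2}
$$

*Step 3: the bound on $H$.* The direction $\sigma_1\mapsto e^t\sigma_1$ has score $\tau_1(z_1^2-1)$. By (A.2), (A.3) and the Cauchy–Schwarz inequality,
$$
\sqrt{2p_1H}\ge2p_1+2E\tau_1\tau_2u(z_1^2-1)\ge2p_1-2E\tau_1\tau_2u.
$$
The variable $u$ is a multiple of $\eta^2$, so its density is nonincreasing. Since $\tau_2\ge1/2$ for $u\le\lambda$, (A.1) gives $P(\lambda/4\le u\le\lambda/2)\le4/\lambda$. The density of $u$ is therefore at most $16/\lambda^2$ beyond $\lambda/2$. As $\tau_1\tau_2\le e^{-|u-\lambda|}$, we obtain $E\tau_1\tau_2u\to0$. Hence
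$$
H\ge2p_1-o(1). \tag{D.3}
$$

*Step 4: the bound on $p_1$.* By Khinchine's representation of unimodal laws, $\eta$ is distributed as $UZ$, with $U$ uniform on $[-1,1]$ and $Z\ge0$ independent of $U$. Here $EZ^2=3$ and $EZ^4\le5\kappa_0$.

Put $a=\sigma_2^{1/4}$. By (A.1), $P(|\eta|\le a^2)\ge p_2-\sigma_2$, whereas $P(|\eta|\le a^2)\le P(Z\le a)+a$. So $P(Z>a)\le p_1+o(1)$. The Cauchy–Schwarz inequality gives $(3-a^2)^2\le5\kappa_0P(Z>a)$, and hence $p_1\ge1/b-o(1)$.

Combining this with (D.2) and (D.3),
$$
v_2(g)\le(1+o(1))\frac{1-p_1}{p_1^2}\log M\le\{b(b-1)+o(1)\}\log M.\qquad∎
$$

## Appendix E. Proof of Theorem 3

Start from the standard normal density $g_0$. Given $g_{j-1}\in\mathcal M$ and $\varepsilon_j>0$, Lemma 4 and $\beta_K\to0$ provide $K_j>K_{j-1}$ and a $K_j$-stable $g_j\in\mathcal M$ with
$$
\|g_j-g_{j-1}\|\le\varepsilon_j,\qquad\mathcal I(g_j)\le\mathcal I(g_{j-1})+\varepsilon_j,\qquad v_{K_j}(g_j)\ge\frac{2\beta_{K_j}K_j^4}{\log^2K_j}.
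$$
By Lemma 3 there is $\delta_j>0$ such that every symmetric density within distance $\delta_j$ of $g_j$ is $K_j$-stable, with variance factor at least $v_{K_j}(g_j)/2$. Choose the $\varepsilon_i$ successively so that $\sum_{i>j}\varepsilon_i<\delta_j$ for every $j$, and so that $\sum_i\varepsilon_i$ is as small as desired.

The $g_j$ converge in $\|\cdot\|$ to a symmetric unimodal density $g$. For every $j$, it is $K_j$-regular and satisfies the required bound. The derivatives of $\sqrt{g_j}$ are bounded in $L^2((1+x^2)\,dx)$, so weak lower semicontinuity gives $\mathcal I(g)<\infty$.

Finally, rescale $g$ to unit variance. If $\sum_i\varepsilon_i$ is small enough, the result lies in $\mathcal G(2)$ and is within $\varepsilon$ of $g_0$ in supremum norm. ∎
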